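# The VC-Dimension and the Shattered Sets of Sign-Constrained Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

Legenstein and Maass (2008) proved that fixing the signs of the weights lowers the VC-dimension of a perceptron from $n+1$ to $n$, and they described the shattered sets through a weighted $L_1$ norm. We extend both results to multilayer networks in which every synapse has an arbitrary prescribed sign. For wide, fully connected networks with layer sizes $n_0,\dots,n_L,1$ and subpolynomial depth, the VC-dimension is $(1+o(1))\sum_{\ell=1}^L n_{\ell-1}n_\ell\log_2 n_\ell$ for every choice of signs. This matches the upper bound for unconstrained networks, including the leading constant. For deep networks of uniform width, the weighted $L_1$ criterion guarantees shattering for all well-separated pattern sets whose size is at most a fraction $1-o(1)$ of the VC-dimension. Among convex pattern domains, it characterizes those for which this holds under all signs of the later synapses. Without the criterion, much smaller sets of pairwise incomparable patterns can fail to be shattered.

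## 1 Introduction

We model a neuron as a perceptron, or threshold unit, which outputs 1 on input $\mathbf x$ if $\mathbf w^T\mathbf x\ge\theta$, and 0 otherwise. Outputs $\pm1$ give an equivalent model. Because of Dale's law, one should regard the sign of each weight as given, with only its magnitude and the threshold available for learning. We ask how much classification capability a network of such neurons loses through this restriction.

For one neuron with $n$ inputs, there are two different answers. On random patterns, the constraint halves the storage capacity (Amit, Campbell, & Wong, 1989). On the best patterns it costs almost nothing, since the VC-dimension equals $n$ for every choice of signs (Legenstein & Maass, 2008). The latter article also identifies these patterns. A set of $n$ linearly independent patterns is shattered exactly when some weight vector with the prescribed signs and no zero entry has the same inner product with all of them.[^1] Neither result covers hidden neurons.

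[^1]: Legenstein and Maass normalize this inner product to 1. We allow any constant, which is needed when patterns may have negative entries: nonnegative weights shatter $\{-\mathbf e_1,\dots,-\mathbf e_n\}$.

Unconstrained networks with $W$ weights have VC-dimension $O(W\log W)$ (Cover, 1968; Baum & Haussler, 1989). Maass (1994) showed that this order is attained, building on the circuit constructions of Nechiporuk (1964) and Lupanov (1972). For one hidden layer and real inputs, Sakurai (1993) obtained a lower bound that is asymptotically half of the upper bound. Vershynin (2020) and Rajput, Sreenivasan, Papailiopoulos, and Karbasi (2021) treated arbitrary well-separated patterns and showed that about $W$ of them can be shattered, up to logarithmic factors. In all of these constructions the designer chooses the signs. Representing each neuron together with its negation removes the negative hidden weights, but it quadruples the number of weights between hidden layers and does not handle general sign patterns.

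Networks with nonnegative weights were studied by Mikulincer and Reichman (2022). They proved that such networks can interpolate every monotone data set and may need one first-layer neuron per pattern to do so. They left tight generalization bounds for these networks open.

In section 2 we determine the VC-dimension to leading order for every assignment of signs to the synapses. This includes purely excitatory networks and all networks that obey Dale's law. In section 3 we turn to the question of which sets are shattered. We show that in a deep network the criterion of Legenstein and Maass remains sufficient, for well-separated patterns, almost all the way up to the VC-dimension. We also show in what sense it is necessary. The proofs are in the appendixes.

## 2 An Asymptotically Optimal Bound for the VC-Dimension of Sign-Constrained Networks

Our networks have $n_0$ input units, $L\ge1$ hidden layers with $n_1,\dots,n_L$ threshold units, and one threshold unit as output, so $n_{L+1}=1$. Every unit has an edge to every unit of the next layer.

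**Definition 1.** *A sign pattern $\mathbf s$ assigns a sign $s_e\in\{-1,1\}$ to every edge $e$. Weights are admissible if $w_es_e\ge0$ for all $e$. The class $\mathcal H_{\mathbf s}$ consists of the functions $\mathbb R^{n_0}\to\{0,1\}$ that the network computes with admissible weights and arbitrary thresholds. The class without sign constraints is $\mathcal H$.*

A class shatters a finite set $S$ if it realizes every dichotomy $S\to\{0,1\}$. Its VC-dimension is the largest size of a shattered set. All logarithms have base 2, and $[k]=\{1,\dots,k\}$. Put

$$W=\sum_{\ell=1}^{L+1}n_{\ell-1}n_\ell,\qquad V=\sum_{\ell=1}^{L}n_{\ell-1}n_\ell\log n_\ell,\qquad \lambda=L+\lceil\log W\rceil .$$

**Theorem 1.** *Suppose that $W$ exceeds a suitable absolute constant and that $n_0,\dots,n_L\ge\lambda^{11}$. Then for every sign pattern $\mathbf s$,*

$$V-7W\log\lambda\;\le\;\operatorname{VCdim}(\mathcal H_{\mathbf s})\;\le\;\operatorname{VCdim}(\mathcal H)\;\le\;V+4W\log\lambda .$$

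*The lower bound is attained on patterns in $\{0,1\}^{n_0}$ with at most $2\lambda^7+1$ ones each.*

In particular, both VC-dimensions equal $(1+o(1))V$ whenever $\log\lambda=o(\log\min_{\ell\le L}n_\ell)$. For layers of equal size $n$ and any depth $1\le L\le n^{o(1)}$, this value is $(1+o(1))Ln^2\log n$.

The proof is given in appendix A. Its main idea is as follows. Almost every weight entering layer $\ell$ must store almost $\log n_\ell$ labels, so we cannot afford to duplicate a constant fraction of the units. We use duplicates only for a short address, which randomly negated copies make available to every unit whatever its signs are. The address activates one unit $i$ of layer $\ell-1$, and the units $g$ of layer $\ell$ compare their weights $w_{ig}$ with a number taken from the address. Exactly one comparison is a tie, and the identity of the tied unit determines the label.

The labels are thus stored in the order of the weights, a device related to the encoding of permutations by weights in Maass (1994). It suits our purpose because weights of the same sign can be put in any order.

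Theorem 1 implies that sign constraints do not improve the leading term of generalization bounds based on the VC-dimension. Some condition on the layer sizes is needed. If $n_0=1$ and all signs are positive, then the VC-dimension is 1, however large the hidden layers are.

## 3 The Pattern Sets on Which Sign-Constrained Networks Reach Their VC-Dimension

The shattered set in theorem 1 is designed for the given network. We now consider pattern sets that are not under our control. Throughout this section,

$$n_0=\dots=n_L=n,\qquad 15\le L\le n^{1/100},\tag{3.1}$$

and $n$ exceeds a suitable absolute constant. The *spread* of a finite set is the ratio of the largest to the smallest Euclidean distance between two of its points. Every subset of $\{0,1\}^n$ has spread at most $\sqrt n$.

If all signs are positive, the network computes monotone functions. A shattered set must then be an *antichain*: no pattern is coordinatewise below another. This condition is far from sufficient.

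**Theorem 2.** *Let all signs be positive.*

*(a) There is an antichain of $2n+2$ patterns in $\mathbb R^n$, with spread at most 4, that $\mathcal H_{\mathbf s}$ does not shatter.*

*(b) There is an antichain of $50W$ patterns in $\{0,1\}^n$ that $\mathcal H_{\mathbf s}$ does not shatter.*

Both sizes are negligible compared with the VC-dimension, which has order $W\log n$. Appendix B contains the proof. Part (a) adapts to antichains the first-layer bottleneck that Mikulincer and Reichman (2022) found for chains.

The condition that rules out these examples is that of Legenstein and Maass, without linear independence.

**Definition 2.** *A set $S\subseteq\mathbb R^n$ is balanced for $\mathbf s$ if each unit of layer 1 has an admissible weight vector $\mathbf v$ without zero entries such that $\mathbf v^T\mathbf x$ is constant on $S$.*

**Lemma 1.** *Suppose that a unit has an admissible weight vector $\mathbf v$ without zero entries, and that $\mathbf v^T\mathbf x=c$ for all $\mathbf x$ in a set $X$. Then the unit can compute every threshold function on $X$ with admissible weights.*

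*Proof.* Replace $(\mathbf w,\theta)$ by $(\mathbf w+M\mathbf v,\theta+Mc)$ with $M$ large. ∎

This frees only the first layer from its constraints. The next theorem shows that the constraints on all other layers then cost asymptotically nothing.

**Theorem 3.** *Let $\mathbf s$ be any sign pattern. Then $\mathcal H_{\mathbf s}$ shatters every set $S\subseteq\mathbb R^n$ that is balanced for $\mathbf s$, has spread at most $\sqrt n$, and has size at most*

$$m^*=(L-14)\,n^2\,(\log n-13\log\lambda).$$

The proof, in appendix C, hashes the patterns into small buckets and stores one binary word per bucket. The label of a pattern is a parity of some bits of this word, as in the retrieval structures of Dietzfelbinger and Pagh (2008) and Porat (2009). The difficulty is that a parity requires the negations of the stored bits. An excitatory network cannot form them, and storing them would halve the capacity. We store instead a few check bits that make a weighted $L_1$ norm of each word constant, so that lemma 1 applies a second time, deep inside the network. These check bits are the code of Berger (1961). The use of constant weight to eliminate negations goes back to Berkowitz (1982).

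For convex domains of patterns, the criterion is also necessary. We say that $\mathbf s$ *extends* $\boldsymbol\sigma\in\{-1,1\}^n$ if all edges that leave input $i$ have sign $\sigma_i$, as Dale's law requires.

**Theorem 4.** *For $\boldsymbol\sigma\in\{-1,1\}^n$ and a nonempty convex set $\Omega\subseteq\mathbb R^n$, the following are equivalent.*

*(a) There is a vector $\mathbf v$ with $\sigma_iv_i>0$ for all $i$ such that $\mathbf v^T\mathbf x$ is constant on $\Omega$.*

*(b) For every $\mathbf s$ that extends $\boldsymbol\sigma$, the class $\mathcal H_{\mathbf s}$ shatters all subsets of $\Omega$ with spread at most $\sqrt n$ and size at most $m^*$.*

*(c) For every $\mathbf s$ that extends $\boldsymbol\sigma$, the class $\mathcal H_{\mathbf s}$ shatters all two-point subsets of $\Omega$.*

This is proved in appendix D. Theorems 1 and 3 together give a sharp threshold for binary patterns with a fixed number of active neurons, since these are balanced through $\mathbf v=(1,\dots,1)^T$.

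**Corollary 1.** *Fix $\epsilon>0$, and let $n,L\to\infty$ with $L=n^{o(1)}$. Let the inputs be excitatory and all other signs be arbitrary. For large $n$, every set $S\subseteq\{0,1\}^n$ of patterns with equal $L_1$ norm is shattered by $\mathcal H_{\mathbf s}$ if $|S|\le(1-\epsilon)Ln^2\log n$. No set with $|S|\ge(1+\epsilon)Ln^2\log n$ is shattered, even by $\mathcal H$.*

## 4 Discussion

To leading order, the VC-dimension of a wide threshold network does not depend on the signs of its synapses, or on whether signs are prescribed at all. In deep networks, uniform activity of the input population makes this whole capacity available on arbitrary binary patterns. The factor of two that a single sign-constrained neuron loses on random patterns has no counterpart there. By theorem 2, the uniformity cannot be replaced by mere incomparability of the patterns.

Unlike the single-neuron results, ours are asymptotic, and the leading constant is determined only for subpolynomial depth. Theorem 4 characterizes convex domains. An exact criterion for individual finite sets remains open.

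## Appendix A: Proof of Theorem 1

We use freely that $\lambda$ is large, that $L+1\le\lambda$, and that $2W\le2^\lambda$. The net input of a unit is $\mathbf w^T\mathbf x-\theta$. Weights that are not mentioned are zero.

**The upper bound.** This is the classical counting argument. Perceptrons with $d$ inputs have VC-dimension $d+1$. By the lemma of Sauer (1972), they produce at most $(em/(d+1))^{d+1}$ output vectors on a list of $m\ge d+1$ inputs. Going through the layers in order, we find that $\mathcal H$ produces at most

$$\prod_{\ell=1}^{L+1}\left(\frac{em}{n_{\ell-1}}\right)^{(n_{\ell-1}+1)n_\ell}\tag{A.1}$$

output vectors on $m>W$ patterns.

Suppose that these patterns are shattered. Then $m\le2W\log(em)$, so $m\le\lambda^2W$ and $\log(em)\le2\lambda$. There are at most $3W/\lambda^{11}$ thresholds and output weights, and they contribute at most $W$ to the logarithm of (A.1). With $W_\ell=n_{\ell-1}n_\ell$, we obtain

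$$m\le W+\sum_{\ell=1}^LW_\ell\log\frac{e\lambda^2n_\ell W}{W_\ell}\le V+W\bigl(1+\log(e\lambda^2)+\log(L+1)\bigr)\le V+4W\log\lambda .$$

The middle step uses the entropy bound $\sum_\ell (W_\ell/W)\log(W/W_\ell)\le\log(L+1)$.

**Complementing a unit.** On a finite set of patterns, replacing the net input $z$ of a hidden unit by $-z-\eta$, for small $\eta>0$, complements its output. We can compensate by negating its outgoing weights and shifting the thresholds of the next layer. Reversing the signs of all edges at a hidden unit therefore does not change which sets are shattered.

Suppose that we designate at most one outgoing edge at each hidden unit. By complementing units from the last hidden layer backward, we may assume that all designated edges are positive. Only units with a designated edge need to be complemented.

**Carriers.** A *carrier for $D$ bits* consists of $D$ disjoint groups of $2\lambda$ units in one layer, each unit being marked as plain or negated. It *carries* $\mathbf a\in\{0,1\}^D$ if the plain units of group $d$ output $a_d$ and the negated ones output $1-a_d$.

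**Lemma 2.** *Any $2\lambda D$ units of a layer $\ell\le L$ can be made into a carrier with the following property. For every unit of layer $\ell+1$ and every affine function $\psi$, there are admissible weights from the carrier to that unit whose contribution, up to a fixed constant, equals $\psi(\mathbf a)$ whenever $\mathbf a$ is carried.*

*Proof.* Choose the marks independently at random. An edge from group $d$ can contribute all nonnegative multiples of $a_d$ or all nonpositive ones, up to a constant. Each case has probability $1/2$. For a given group and a given receiving unit, one of the two cases is missing with probability $2^{1-2\lambda}$. There are at most $W$ such pairs, so for some marking both cases occur for every pair. ∎

All carriers below are marked in this way. If one layer carries $\mathbf a$, then a carrier in the next layer can carry any threshold functions of $\mathbf a$, including the bits of $\mathbf a$ themselves.

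**Masks.** For an integer $1\le b\le\lambda$, put

$$R=2\lambda^2,\qquad H=R\,2^b,\qquad Y=(1-1/\lambda)H.\tag{A.2}$$

A *type* is a pair $(r,\mathbf t)\in[R]\times\{-1,1\}^b$, so there are $H$ types. We write $\odot$ for the coordinatewise product. The next lemma is a form of the random construction of concentrators (Pinsker, 1973).

**Lemma 3.** *There are masks $\boldsymbol\mu_r(y)\in\{-1,1\}^b$, for $r\in[R]$ and $y\in[Y]$, with the following property. For all words $\boldsymbol\omega(1),\dots,\boldsymbol\omega(Y)\in\{-1,1\}^b$, there are distinct types $(r_y,\mathbf t_y)$ such that $\mathbf t_y\odot\boldsymbol\mu_{r_y}(y)=\boldsymbol\omega(y)$ for all $y$.*

*Proof.* Choose the masks independently and uniformly. The candidates for $y$ are the $R$ types $(r,\boldsymbol\omega(y)\odot\boldsymbol\mu_r(y))$. If the property fails, Hall's marriage theorem yields a number $1\le k\le Y$, a set of $k$ indices, words for these indices, and a set $J$ of $k$ types that contains all their candidates.

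For given $k$, there are at most $(eH/k)^{2k}2^{bk}$ choices of these objects. Let $k_r$ be the number of types in $J$ with first component $r$. For a fixed choice, all candidates lie in $J$ with probability $\prod_r(k_r/2^b)^k$. This is at most $(k/H)^{Rk}$ by the inequality of arithmetic and geometric means. Since $k/H\le1-1/\lambda$, the probability of failure is at most

$$\sum_{k\ge1}\left(e^2\,2^\lambda(1-1/\lambda)^{R-2}\right)^k<1.\qquad∎$$

**Memories.** Let $0\le\ell_0<\ell_1\le L$ and $\rho\ge1$. A *memory* consists of the following distinct units.

- In each layer $\ell_0\le k\le\ell_1$ there is a set $G_k$. For $k>\ell_0$, it is divided into $\rho$ *banks* $G_{k,1},\dots,G_{k,\rho}$ of a common size $N_k\ge\lambda^{10}$.
- In each layer $\ell_0+2\le k\le\ell_1+1$ there are *relays* $u_{k,1},\dots,u_{k,\rho}$.

We require the edges from $G_{k,a}$ and from $u_{k,a}$ to $u_{k+1,a}$ to be positive. All other signs are arbitrary.

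For $\ell_0<k\le\ell_1$, let $b_k$ be the largest integer with $R2^{b_k}\le N_k/\lambda^4$, and define $H_k$ and $Y_k$ by (A.2). Put $\nu_k=N_k/H_k$ and $\kappa_k=\lceil(1-2/\lambda)\nu_k\rceil$. Then $\lambda^4\le\nu_k<2\lambda^4$ and $\log N_k-6\log\lambda-2\le b_k\le\lambda$. Hence

$$\kappa_k\le2\lambda^4,\qquad Y_kb_k\le N_k,\qquad \kappa_kY_kb_k\ge(1-3/\lambda)N_kb_k\ge N_k(\log N_k-6\log\lambda-5).\tag{A.3}$$

A *query* is a tuple $q=(\ell,i,c,y,j)$ with

$$\ell_0<\ell\le\ell_1,\qquad i\in G_{\ell-1},\qquad c\in[\kappa_\ell],\qquad y\in[Y_\ell],\qquad j\in[b_\ell].$$

Let $Q$ be the set of queries.

**Lemma 4.** *Every memory has an address map $\alpha:Q\to\{0,1\}^{\rho\lambda^6}$ with the following properties.*

*(i) Each bit of $\alpha(q)$ depends only on $(\ell,i,c)$ or only on $(\ell,y,j)$.*

*(ii) For each $g\in G_{\ell_0}$, the indicator of $i=g$ is a threshold function of $\alpha(q)$.*

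*(iii) Fix carriers outside the memory in layers $\ell_0,\dots,\ell_1$. For every table $F:Q\to\{0,1\}^\rho$, the banks and relays have admissible weights and thresholds such that the following holds for all $q\in Q$. If the carriers carry $\alpha(q)$ and each $g\in G_{\ell_0}$ outputs the indicator of $i=g$, then the relays of layer $\ell_1+1$ output $F(q)$.*

*Proof. Step 1: cells.* Fix a bank $G_{k,a}$, and drop the index $k$ from its parameters. Give each of its units an independent, uniformly random type. For $i\in G_{k-1}$ and $\tau\in\{-1,1\}$, let $N_{i,\tau}$ be the number of units $g$ in the bank with $s_{ig}=\tau$.

The number of these units that have a given type is binomial with mean $N_{i,\tau}/H\le\nu$. By the Chernoff bound, it falls below its mean by more than $\nu/\lambda$ with probability at most $e^{-\nu/(2\lambda^2)}\le e^{-\lambda^2/2}$. There are at most $2W\le2^\lambda$ choices of $i$, $\tau$, and the type. We can therefore fix the types so that no such deviation occurs.

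A *cell for $i$* is a set of $H$ units of the bank, one of each type, whose edges from $i$ have a common sign. Since $N_{i,1}+N_{i,-1}=N$, there are at least $\nu-2\nu/\lambda$ disjoint cells for $i$. Fix $\kappa$ of them. If cell $c$ has sign $\tau$, put

$$\beta_a(i,c)=\tau c\,(Y+1).$$

The weights from $i$ to this cell will be integers in $[\beta_a(i,c),\beta_a(i,c)+Y]$, so they are admissible. These intervals are disjoint for different $c$, and none contains 0. The weights from $i$ to the remaining units of the bank will be 0.

Let $K_a(i,c)$ be the number of units $g$ in the bank with $w_{ig}>\beta_a(i,c)+Y$. This number does not depend on how the weights are chosen within their intervals.

*Step 2: the address.* For each layer $\ell_0<k\le\ell_1$, fix masks according to lemma 3. We define integer *signals* of layer $k$. On a query with $\ell\ne k$ they all vanish. On a query with $\ell=k$ they have the following values:

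- $f^k=1$ and $y^k=y$;
- $\lambda$ signals give the binary digits of the number of the unit $i$;
- $\beta^k_a=\beta_a(i,c)$ and $K^k_a=K_a(i,c)$, for $a\in[\rho]$;
- $z^k_{r,j'}=\mu_r(y)_j$ if $j'=j$, and $z^k_{r,j'}=0$ otherwise, for $r\in[R]$ and $j'\in[b_k]$.

There are at most $3\rho\lambda^3$ signals per layer. Each lies in $[-W,W]$, so it is an affine function of $\lambda+1$ bits. These bits, padded with zeros, form $\alpha(q)$. This gives (i).

For $g\in G_{k-1}$, let $d^k_g$ be the Hamming distance between the binary numbers of $i$ and $g$ if $\ell=k$, and 0 otherwise. It is a linear function of $f^k$ and the digit signals. We have $i=g$ exactly when $f^k-d^k_g\ge1$, which gives (ii). We also set $f^{\ell_1+1}=d_g^{\ell_1+1}=0$.

*Step 3: the banks.* Given $F$, consider cell $c$ for $i$ in bank $G_{k,a}$. Apply lemma 3 to the words with entries

$$\omega(y)_j=2F(k,i,c,y,j)_a-1 .$$

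Give the unit of type $(r_y,\mathbf t_y)$ in this cell the weight $\beta_a(i,c)+y$ from $i$. Give the other units of the cell the weight $\beta_a(i,c)$.

Write $o(\cdot)$ for the output of a unit. By lemma 2, we can give a unit $g\in G_{k,a}$ of type $(r,\mathbf t)$ the net input

$$\sum_{i'\in G_{k-1}}w_{i'g}\,o(i')-\beta_a^k-y^k+\frac12\sum_{j'}t_{j'}z^k_{r,j'}+M\left(f^k-1+2f^{k+1}-2d_g^{k+1}\right),$$

where $M$ is so large that the last term dominates whenever it is nonzero. The factor of $M$ is 0 if $\ell=k$. It is 1 if $\ell=k+1$ and $g=i$, and it is at most $-1$ in all other cases.

Consequently, $i$ is the only active unit of $G_{\ell-1}$, and $G_k$ is silent for $k\notin\{\ell-1,\ell\}$. A unit $g\in G_{\ell,a}$ has net input

$$w_{ig}-\beta_a(i,c)-y+\tfrac12\,t_j\,\mu_r(y)_j .$$

Outside cell $c$, exactly $K_a(i,c)$ units of the bank fire. Inside the cell, the $Y-y$ units with weight above $\beta_a(i,c)+y$ fire, and those with smaller weight do not. The unit with weight equal to $\beta_a(i,c)+y$ has net input $\omega(y)_j/2$. Thus

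$$\sum_{g\in G_{\ell,a}}o(g)=K_a(i,c)+Y_\ell-y+F(q)_a.\tag{A.4}$$

*Step 4: the relays.* For $\ell_0<k\le\ell_1$, give $u_{k+1,a}$ the net input

$$o(u_{k,a})+\sum_{g\in G_{k,a}}o(g)-K_a^k-Y_kf^k+y^k-1-M\sum_{k'>k}f^{k'},$$

omitting the first term if $k=\ell_0+1$. The weights are admissible by the definition of a memory and lemma 2.

If $k<\ell$, this relay is silent. If $k=\ell$, its net input is $F(q)_a-1$ by (A.4), so it outputs $F(q)_a$. If $k>\ell$, it copies $u_{k,a}$. This proves (iii). ∎

**The lower bound.** Take $\rho=1$, $\ell_0=0$, and $\ell_1=L$. In each layer $0,\dots,L$, set aside $2\lambda^7$ units for a carrier. Choose one relay in each layer $2,\dots,L+1$, the last one being the output unit. The remaining units of layer $k\le L$ form $G_k$, so that $|G_k|\ge(1-1/\lambda)n_k\ge\lambda^{10}$. After complementing suitable hidden units, these units form a memory. We then mark the carriers according to lemma 2.

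For $q\in Q$, let $\mathbf x(q)$ be the binary input in which the input carrier carries $\alpha(q)$ and each $g\in G_0$ shows the indicator of $i=g$. This input has at most $2\lambda^7+1$ ones. Let each later carrier copy the address.

By lemma 4, for every $F:Q\to\{0,1\}$, some function in $\mathcal H_{\mathbf s}$ maps each $\mathbf x(q)$ to $F(q)$. The patterns $\mathbf x(q)$ are therefore distinct and shattered. By (A.3) and $\log n_k\le\lambda$, their number is

$$|Q|\ge\sum_{k=1}^L(1-2/\lambda)\,n_{k-1}n_k(\log n_k-6\log\lambda-6)\ge V-W(6\log\lambda+8)\ge V-7W\log\lambda .\qquad∎$$

## Appendix B: Proof of Theorem 2

**(a)** Put $P=n+1$ and $\eta=1/(2P\sqrt n)$. Let $\mathbf z(1),\dots,\mathbf z(P)$ be the indicator vectors of distinct two-element subsets of $\{2,\dots,n\}$. For $t\in[P]$, define

$$\mathbf x(t)=\mathbf z(t)+\frac tP\,\mathbf e_1,\qquad \mathbf x'(t)=\mathbf x(t)-\eta\,\mathbf e_1+\frac{\mathbf e_2+\dots+\mathbf e_n}{\sqrt n}.$$

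The two patterns with the same $t$ are incomparable. For $t\ne t'$, there is a coordinate in which both patterns with index $t$ are at least 1 and both patterns with index $t'$ are at most $1/\sqrt n$. Hence the $2P$ patterns form an antichain. Their distances lie between $\sqrt{1-1/n}$ and $\sqrt{10}$, so the spread is at most 4.

Suppose that a unit of layer 1 fires on $\mathbf x(t)$ but not on $\mathbf x'(t)$. Then $\sum_{i\ge2}w_i<\eta\sqrt n\,w_1$, and we may normalize $w_1=1$. Its threshold satisfies

$$\frac tP-\eta\le\mathbf w^T\mathbf x'(t)<\theta\le\mathbf w^T\mathbf x(t)<\frac tP+\frac1{2P}.$$

Each unit can satisfy this for at most one $t$. As there are only $n$ units, for some $t$ the output of layer 1 on $\mathbf x(t)$ is coordinatewise at most its output on $\mathbf x'(t)$. The later layers are monotone. Thus the dichotomy that maps every $\mathbf x(t)$ to 1 and every $\mathbf x'(t)$ to 0 is not realized.

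**(b)** Let $\Pr_p$ be the distribution on $\{0,1\}^n$ with independent coordinates of mean $p$. Put $p=n^{-1/3}$, $\delta=n^{-1/4}$, and $m=25W$. Draw $m$ *low* patterns from $\Pr_p$ and $m$ *high* patterns from $\Pr_{1-p}$, all independently. In any ordered pair of these patterns, each coordinate shows the values $(1,0)$ with probability at least $p^2$. They therefore form an antichain of $2m$ distinct patterns, except with probability at most $4m^2e^{-np^2}=o(1)$.

We claim that with probability $1-o(1)$, every $h\in\mathcal H_{\mathbf s}$ that equals 1 on all low patterns satisfies $\Pr_p(h=1)>\delta$. Extend the low patterns to $M=n^3$ independent draws from $\Pr_p$, and note that $m\le\delta M$. If some $h$ violates the claim, then by Markov's inequality, with conditional probability at least $1/2$, it equals 1 on at most $3\delta M$ of the $M$ draws.

By (A.1), the network has at most $M^{2W}$ output vectors on these draws. By exchangeability, we may regard the low patterns as a uniformly random $m$-subset of the draws. Such a subset lies within a given set of at most $3\delta M$ draws with probability at most $(3\delta)^m$. The claim therefore fails with probability at most

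$$2M^{2W}(3\delta)^m=2\left(3^{25}n^{-1/4}\right)^W=o(1).$$

In the same way, with probability $1-o(1)$, every $h$ that equals 0 on all high patterns satisfies $\Pr_{1-p}(h=0)>\delta$.

No monotone $h$ satisfies both inequalities. Indeed, the coordinatewise maximum of $k=\lfloor1/(2p)\rfloor$ independent draws from $\Pr_p$ has distribution $\Pr_{p'}$ with $p'\le1/2\le1-p$. If $\Pr_p(h=1)>\delta$, it follows that

$$\Pr\nolimits_{1-p}(h=0)\le\Pr\nolimits_{p'}(h=0)\le(1-\delta)^k<\delta .$$

Hence, for some outcome, the patterns form an antichain on which the dichotomy "low to 1, high to 0" is not realized. ∎

## Appendix C: Proof of Theorem 3

By (3.1), $\lambda\le2n^{1/100}$. Put

$$\gamma=\lceil\log n\rceil,\quad T=\gamma^4,\quad A=\lfloor\gamma/2\rfloor,\quad A'=A+\lceil\log(A+1)\rceil,\quad B=\left\lceil\frac{T+4\gamma}{A}\right\rceil,\quad\rho=A'B.$$

**Step 1: the layout.** In each hidden layer, reserve $\lceil n^{0.8}\rceil$ units, which we call the *controller*. Among the other units, choose the units of a memory with $\ell_0=10$, $\ell_1=L-4$, and $\rho$ banks of size $N=\lfloor(n-2n^{0.8})/\rho\rfloor\ge\lambda^{10}$. Let $G_{10}$ also have $\rho N$ units.

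Divide the last relays, which lie in layer $L-3$, into $B$ blocks of $A'$ relays. For each block in turn, choose $2\lambda A$ unused units of layer $L-2$ that all have the same vector of signs on their edges from this block. We call them the *receivers* of the block. They exist because at least $n/2$ units are unused at each stage, and there are only $2^{A'}\le n^{0.6}$ sign vectors.

Designate the edges that must be positive in a memory. For each last relay, also designate its edge to one receiver of its block. After complementing units, we have a memory, and all edges from a block to its receivers are positive. The signs of the edges into layer 1 are unchanged.

Now apply lemma 2. It makes the receivers of each block a carrier for $A$ bits, and it provides in each layer of the controller a carrier for $\lfloor n^{0.78}\rfloor$ bits. Let $Q$ and $\alpha$ be as in lemma 4.

We have

$$\frac T\rho\ge1-\frac{2\log\gamma+O(1)}\gamma,\qquad \rho N\ge n-3n^{0.8},\qquad \log N\ge\log n-4\log\gamma-2 .$$

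Together with (A.3) and $\gamma\le\lambda$, these give

$$\begin{aligned}(1-3/\gamma)\,T\,|Q|&\ge(1-3/\gamma)\frac T\rho\,(L-14)(\rho N)^2(\log N-6\log\lambda-5)\\&\ge(L-14)\,n^2\bigl(\log n-6\log\gamma-6\log\lambda-O(1)\bigr)\ge m^*\ge|S|.\end{aligned}\tag{C.1}$$

Both $|S|$ and $|Q|$ are at most $n^3$.

Since $S$ is balanced, lemma 1 lets the controller carry arbitrary threshold functions of $\mathbf x\in S$ in layer 1. By lemma 2, it can then simulate on $S$, layer by layer, any unconstrained threshold network of width at most $n^{0.78}$. We use two standard circuits.

- A parity of $k$ bits takes two layers of width at most $k$. The first tests whether the sum of the bits is at least $1,2,\dots,k$. The second thresholds the alternating sum of these tests.
- Any Boolean function of $k$ bits takes three layers of width $O(2^{k/2})$. The first forms the indicators of all values of each half of the input. The second has one gate for each value of the first half. This gate fires if that value occurs together with a second half for which the function is 1. The third takes the disjunction.

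**Step 2: short keys (layers 1 to 3).** For this step, translate and scale $S$ so that it contains the origin and has diameter 1. This does not affect which functions are unconstrained threshold functions. Distinct patterns then have distance at least $1/\sqrt n$.

The vectors $(\mathbf x,1)$ and $(\mathbf x',1)$ have length at most $\sqrt2$ and span a parallelogram of area at least $\|\mathbf x-\mathbf x'\|$. Their angle is therefore at least $1/(2\sqrt n)$. A uniformly random hyperplane through the origin separates them with probability at least $1/(2\pi\sqrt n)$. By a union bound, $O(\gamma\sqrt n)$ threshold functions separate all pairs of patterns. (Rajput et al., 2021, use random hyperplanes in the same way.)

Next take $7\gamma$ random parities of these bits. Two patterns agree in all of them with probability $2^{-7\gamma}\le n^{-7}$. Hence layer 3 can carry a *key* of $7\gamma$ bits that is different for different patterns.

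**Step 3: hashing (layers 4 to 6).** Layer 4 computes all monomials of degree at most $\lceil\log T\rceil$ in the bits of the key. There are $n^{o(1)}$ of them. Layers 5 and 6 compute independent, uniformly random linear combinations of these monomials over $\mathbb F_2$.

The values of one such polynomial at any $T$ or fewer distinct keys are independent and uniform. To see this, take a nonempty set of at most $T$ keys. Repeatedly restrict it to the less frequent value of a coordinate that is not constant on it. After at most $\log T$ steps, one key remains. The product of the corresponding literals has degree at most $\log T$, equals 1 at this key, and equals 0 at the others. Thus no nonempty set of at most $T$ evaluation functionals sums to zero, which proves the independence.

We use these random polynomials to produce a *fingerprint* $\boldsymbol\phi(\mathbf x)\in\mathbb F_2^{AB}$ and three strings of lengths $\lceil0.2\gamma\rceil$, $\lceil1.2\gamma\rceil$, and $\lceil1.2\gamma\rceil$.

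All layers of the memory have the same parameters. If we identify $i$ with its position in $G_{\ell-1}$, then $Q$ is the product of the ranges of $\ell$, of $(i,c)$, and of $(y,j)$. By (A.3), these ranges have sizes at most $n^{0.1}$, $n^{1.1}$, and $n^{1.1}$. Map the three strings onto the three ranges as evenly as possible. This assigns to each pattern a query $q(\mathbf x)$, which takes any given value with probability at most

$$(1+n^{-0.1})^3/|Q|\le(1+1/\gamma)/|Q| .$$

The *bucket* of $q$ is the set of patterns with $q(\mathbf x)=q$. By (C.1), its size $X$ has mean at most $(1-2/\gamma)T$. For $t=\gamma^3\le T$, the independence gives

$$\Pr(X\ge T)\le\frac{\mathbb E\binom Xt}{\binom Tt}\le\left(\frac{\mathbb EX}{T-t}\right)^t\le(1-1/\gamma)^t\le e^{-\gamma^2}.$$

The fingerprints are independent of the buckets. In a bucket with fewer than $T$ patterns, they are linearly dependent with probability at most $2^{T-AB}\le n^{-4}$. A union bound over $Q$ now lets us fix the polynomials so that the fingerprints are linearly independent within every bucket.

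**Step 4: the address (layers 7 to 10).** By lemma 4(i), each bit of $\alpha(q(\mathbf x))$ depends on the first string and on only one of the other two. It is thus a function of at most $1.4\gamma+2$ bits, and three layers of width $O(n^{0.7})$ compute it. There are $\rho\lambda^6\le n^{0.07}$ address bits, so this computation fits into the controller, as do those of steps 2 and 3.

Layer 9 therefore carries the address. By lemma 4(ii), the units of $G_{10}$ can output the indicators that lemma 4(iii) requires. The controller copies the address and the fingerprint onward to layer $L-2$.

**Step 5: storing and decoding a dichotomy.** Let $h:S\to\{0,1\}$ be given. By linear independence, there is for each $q$ a word $\boldsymbol\xi(q)\in\mathbb F_2^{AB}$ with

$$\boldsymbol\phi(\mathbf x)^T\boldsymbol\xi(q)\equiv h(\mathbf x)\pmod 2\qquad\text{for all }\mathbf x\text{ in the bucket of }q.\tag{C.2}$$

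Cut $\boldsymbol\xi(q)$ into $B$ pieces of $A$ data bits. Append to each piece the number of its zeros, written in binary with $A'-A$ check bits. This defines a table $F:Q\to\{0,1\}^\rho$. By lemma 4, we can choose the weights of the memory so that on input $\mathbf x$, the blocks of relays in layer $L-3$ output the extended pieces of $\boldsymbol\xi(q(\mathbf x))$.

Consider the weight vector on a block that has entry 1 at each data bit and entries $1,2,4,\dots$ at the check bits. It has no zero entry and is admissible for all receivers of the block. Its inner product with every extended piece equals $A$. By lemma 1, each receiver can compute any data bit of its block or the negation of that bit. Hence the receivers can carry $\boldsymbol\xi(q(\mathbf x))$ in layer $L-2$.

Contributions from different carriers add up. The controller can therefore form, in layer $L-1$, the coordinatewise product of $\boldsymbol\phi(\mathbf x)$ and $\boldsymbol\xi(q(\mathbf x))$. Layer $L$ and the output unit compute its parity, which is $h(\mathbf x)$ by (C.2). ∎

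## Appendix D: Proof of Theorem 4

Theorem 3 shows that (a) implies (b). Two-point sets have spread 1, and $m^*\ge2$, so (b) implies (c).

Suppose that (a) fails, and let $U$ be the linear span of $\Omega-\Omega$. The lemma of Stiemke (1915) states that for any linear subspace of $\mathbb R^n$, either its orthogonal complement contains a strictly positive vector, or the subspace contains a nonzero nonnegative vector. Applying it after multiplying coordinate $i$ by $\sigma_i$, we obtain a nonzero $\mathbf u\in U$ with $\sigma_iu_i\ge0$ for all $i$.

Choose $\mathbf x$ in the relative interior of $\Omega$, and choose $\eta>0$ with $\mathbf x+\eta\mathbf u\in\Omega$. Extend $\boldsymbol\sigma$ by positive signs on all later edges. Then every $h\in\mathcal H_{\mathbf s}$ satisfies $h(\mathbf x)\le h(\mathbf x+\eta\mathbf u)$, so (c) fails. ∎
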